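# Randomized Synthesis of Inductive Expertise and the Shapley Value

Claude

*Autonomous unpublished manuscript*

We consider programs that receive a list of indices for r.e. languages and return a coin-tossing machine for identifying the listed languages. A *guarantee* promises a probability of success as a function of the set of positions at which the target is listed. When conjectures must be drawn from the list, a recursive, monotone, submodular guarantee can be honored on all lists if and only if its Hart–Mas-Colell potential is at most 1. Arbitrary conjectures can do strictly better, but never attain a potential above $2\ln 2$.

*Contents.* 1. Preliminaries. 2. Guarantees and their potential. 3. Direct synthesis. 4. Arbitrary conjectures. 5. Comparing description functions. 6. Concluding remarks.

Osherson, Stob, and Weinstein (1988; henceforth OSW88) showed that no program converts every pair of r.e. indices into a machine that identifies both languages. They traced the failure to a curious source: the two indices might both be right. Finite lists of inequivalent indices cause no trouble. Suppose now that synthesized machines may toss coins. What can the user be promised, as a function of *which entries of the list are right*?

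We answer this question for recursive, monotone, submodular guarantees and for synthesizers that are *direct* in the sense of OSW88, Section 5, that is, whose conjectures come from the list. The answer is a single inequality, valid for finite and infinite lists. An optimal machine stakes on each index its Shapley value among the indices not yet refuted. In particular:

— on lists of $n$ indices, the best constant guarantee is exactly $1/(1+\frac12+\dots+\frac1n)$;

— for recursive nonincreasing $p$, success with probability $p(r)$ on the $r$th listed language can be promised on all lists exactly when $\sum_r p(r)/r\le 1$.

We then drop directness. The admissible potential grows by a factor of at most $2\ln 2$, and on lists of four indices it does grow. Finally, we compare the three principal description functions of OSW88 by the guarantees they support.

Later work on synthesis varies the success criterion or the descriptions while keeping machines deterministic (Baliga, Case, and Jain, 1999; Zilles, 2001). Probabilistic identification of a fixed class was studied by Pitt (1989) for functions and by Jain and Sharma (1996) for languages; see Ambainis (2001) for a survey. We know of no earlier determination of what a randomized synthesizer can guarantee. The finite combinatorics behind our answer comes from cost sharing and is credited in Section 3.

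## 1. Preliminaries

Notation follows OSW88. $W_0,W_1,\dots$ is an acceptable indexing of the r.e. sets, or *languages*, and $W_{j,s}$ is the part of $W_j$ enumerated in $s$ steps. A *text* $t$ for $L$ is an infinite sequence whose range $\mathrm{rng}(t)$ is $L$. Its initial segment of length $k$ is $t[k]$. A machine *identifies* $t$ if it is defined on every $t[k]$ and its conjectures converge to an index for $\mathrm{rng}(t)$. $\mathrm{RE_{svt}}$ is the class of languages that code graphs of total functions. The three description functions are

$$[i]=\{W_j\mid j\in W_i\},\qquad [i]_{\rm svt}=[i]\cap \mathrm{RE_{svt}},\qquad [i]_c=\{W_j\mid j\notin W_i\}.$$

We write $\sigma\preceq\tau$ if $\tau$ extends $\sigma$. The halting set is $K$, its stage $s$ approximation is $K_s$, and the jump of a text $t$ is $t'$. We put $I_n=\{1,\dots,n\}$ and $H_n=\sum_{k\le n}1/k$. Probabilities refer to a sequence $\omega$ of fair coin tosses.

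DEFINITION 1A. A *randomized synthesizer* is a partial recursive functional $S^\omega(i,\sigma)$, where $i\in N$ and $\sigma$ is a finite sequence. It is *normal* if it is total and reads at most $\mathrm{lh}(\sigma)$ tosses on input $(i,\sigma)$.

Every $S$ has a normal version. On $(i,\sigma)$, run $S$ for $\mathrm{lh}(\sigma)$ steps on each initial segment of $\sigma$, and repeat its conjecture on the longest segment for which the computation halts, or conjecture 0 if there is none. Whenever $S^\omega(i,\cdot)$ converges on a text, the normal version converges to the same index. For normal $S$, events involving finitely many conjectures have computable rational probabilities.

## 2. Guarantees and Their Potential

DEFINITION 2A. Under $[\cdot]$ and $[\cdot]_{\rm svt}$, the *list* of $i$ is the sequence $i_1<i_2<\cdots$ of members of $W_i$. Under $[\cdot]_c$ it is the corresponding sequence for the complement of $W_i$. An *$n$-list* has exactly $n$ entries. We put $G(i,L)=\{r\mid W_{i_r}=L\}$.

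DEFINITION 2B. A *guarantee* is a recursive function $v$ from finite sets of positive integers to nonnegative rationals such that $v(\emptyset)=0$ and $v(A)\le v(B)$ whenever $A\subseteq B$. It is extended to infinite sets by taking suprema. It is *submodular* if
$$v(A\cup\{a\})-v(A)\ \ge\ v(B\cup\{a\})-v(B)$$
for all finite $A\subseteq B$ and $a\notin B$.

Thus submodularity says that an additional right entry is worth less when there are more right entries already.

DEFINITION 2C. Let $\mathbf D$ be one of the three description functions.

(i) $S$ *meets $v$ at $i$* if for every $L\in\mathbf D(i)$ and every text $t$ for $L$,
$$\Pr\big(S^\omega(i,\cdot)\text{ identifies }t\big)\ \ge\ v(G(i,L)).$$

(ii) $v$ is *attainable on* $\mathbf D$ if one $S$ meets $v$ at every $i$. It is attainable *for $n$-lists* if one $S$ meets $v$ at every $i$ with an $n$-list.

(iii) We add *directly* if, for all these $i$ with nonempty list, every conjecture of $S^\omega(i,\cdot)$ is an entry of the list.

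The probability is taken separately for each text. No promise is made that $\mathbf D(i)$ is identifiable.

For finite $F$ and $x\in[0,1]$, let $F_x$ be the random subset of $F$ that retains each member independently with probability $x$. Let $V_F(x)$ be the expectation of $v(F_x)$.

DEFINITION 2D (Hart and Mas-Colell, 1989). The *potential* of $v$ on a finite set $F$ is
$$P(F)=\int_0^1 \frac{V_F(x)}{x}\,dx=\sum_{\emptyset\ne G\subseteq F}\frac{v(G)}{|G|\binom{|F|}{|G|}}.$$
We put $P(v)=\sup_n P(I_n)$. For $a\in F$, the number $\mathrm{sh}_a(F)=P(F)-P(F-\{a\})$ is the *Shapley value* of $a$ in $F$ (Shapley, 1953).

The following facts are standard (Owen, 1972; Sprumont, 1990).

LEMMA 2A. *Let $v$ be a guarantee and $F$ a finite set.*

(i) *$V_F$ is nondecreasing, $\mathrm{sh}_a(F)\ge0$, and $\sum_{a\in F}\mathrm{sh}_a(F)=v(F)$.*

(ii) *If $v$ is submodular and $a\in B\subseteq F$, then $\mathrm{sh}_a(F)\le \mathrm{sh}_a(B)$.*

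(iii) *If $v$ is submodular and $B\subseteq F$, then $\sum_{a\in B}\mathrm{sh}_a(F)$ is at most $v(B)$, and also at most $P(F)-P(F-B)$. In particular, $v(F)\le P(F)$.*

*Proof.* Let $\Delta_a(x)\ge 0$ be the expected increase in $v$ when $a$ is added to $(F-\{a\})_x$. Then $V_F=V_{F-\{a\}}+x\Delta_a$, so $\mathrm{sh}_a(F)=\int_0^1\Delta_a$. The chain rule gives $V_F'=\sum_a\Delta_a$, and (i) follows. For submodular $v$, enlarging $F$ cannot increase $\Delta_a$, which gives (ii). The first bound in (iii) follows from (i) and (ii). For the second, remove the members of $B$ one at a time and apply (ii). ∎

Two kinds of guarantee will serve as examples. If $v(G)=u(|G|)$, then
$$P(I_n)=\sum_{k\le n}u(k)/k. \tag{1}$$
Next, call $p$ a *profile* if it is a recursive nonincreasing function from the positive integers to the rationals in $[0,1]$. For $G\neq\emptyset$ let $v_p(G)=p(\min G)$. This guarantee is submodular; it is the airport game of Littlechild and Owen (1973). Since $V_{I_n}(x)=\sum_{r\le n}p(r)x(1-x)^{r-1}$,
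$$P(v_p)=\sum_r p(r)/r. \tag{2}$$

## 3. Direct Synthesis

The following is our main result.

PROPOSITION 3A. *Let $v$ be a submodular guarantee, and let $\mathbf D$ be $[\cdot]$ or $[\cdot]_{\rm svt}$.*

(i) *$v$ is directly attainable on $\mathbf D$ if and only if $P(v)\le1$.*

(ii) *$v$ is directly attainable on $\mathbf D$ for $n$-lists if and only if $P(I_n)\le 1$.*

By (1), we obtain:

COROLLARY 3A. *On either description function, the largest constant probability directly attainable for $n$-lists is $1/H_n$. More generally, for $1\le k\le n$ and rational $p\ge 0$, the guarantee $p\cdot\min(|G|,k)/k$ is directly attainable for $n$-lists if and only if $p\le 1/(1+H_n-H_k)$.*

We prove the two directions of Proposition 3A separately. Both rest on the observation that Shapley values telescope to the potential along every order of deletion. The same observation underlies the theorem of Moulin and Shenker (2001) that the Shapley value minimizes the worst-case efficiency loss in sharing submodular costs. For constant guarantees it becomes the harmonic sum familiar from uniform task systems (Borodin, Linial, and Saks, 1992).

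PROPOSITION 3B. *If $v$ is a submodular guarantee with $P(v)\le1$, then $v$ is directly attainable on $[\cdot]$.*

Two lemmas are needed. A *betting rule* is an algorithm that, given $i$ and the oracle $t'$, enumerates a finite or infinite sequence of *bets* $(\lambda,z)$. The $\lambda$'s are positive rationals with sum at most 1, and the $z$'s are indices. The *stake* on $z$ is the sum of the amounts bet on $z$.

LEMMA 3A. *For every betting rule there is a randomized synthesizer that, for all $i$, $t$, and $z$, converges on $t$ to $z$ with probability at least the stake on $z$. If all bets are on members of $W_i$, its conjectures can be confined to $W_i$ whenever $W_i\neq\emptyset$.*

*Proof.* On input $(i,t[s])$, run the rule for $s$ steps with the approximation to $t'$ obtained from $t[s]$ in $s$ steps. Lay out the resulting bets as consecutive intervals, starting at 0. Conjecture the index whose interval contains the binary fraction given by the first $s$ tosses, or 0 if there is none.

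Each true bet and all its predecessors are produced correctly for all large $s$. So if the real number given by $\omega$ is interior to the interval of a true bet $(\lambda,z)$, the conjectures converge to $z$. For the last claim, replace any conjecture outside $W_{i,s}$ by the first number enumerated into $W_i$. ∎

LEMMA 3B. *Let $v$ be a submodular guarantee with $P(v)<\infty$. Then $\epsilon_n=v(\{n+1,n+2,\dots\})$ tends to 0.*

*Proof.* Otherwise there are $\delta>0$ and infinitely many disjoint finite blocks $B$ with $v(B)\ge\delta$. Let $F$ be a union of $k$ blocks. By Lemma 2A(i), one of these blocks $B$ has $\sum_{a\in B}\mathrm{sh}_a(F)\ge\delta/k$. By Lemma 2A(iii), $P(F)\ge \delta/k+P(F-B)$. Induction gives $P(F)\ge\delta H_k$, which is unbounded. But $P$ is monotone, so $P(F)\le P(v)$. ∎

*Proof of Proposition 3B.* For finite $D$ and $a\notin D$, put
$$\psi_a(D)=\inf_{n\ge a}\ \mathrm{sh}_a(I_n-D).$$
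By Lemma 2A(ii), this infimum is a limit, and it is nondecreasing in $D$. The relation $c<\psi_a(D)$, for rational $c$, is r.e. in $K$.

Let $i$ and $t$ be given, and let $G=G(i,\mathrm{rng}(t))$. The oracle $t'$ decides whether the list has an $r$th entry, finds that entry, and searches for a number on which $W_{i_r}$ and $\mathrm{rng}(t)$ disagree. So it computes finite sets $\emptyset=D_0\subseteq D_1\subseteq\cdots$, growing by at most one member at a time, whose union is the set of positive integers outside $G$. Put
$$x_a=\sup\{\psi_a(D_m)\mid a\notin D_m\}.$$
The rationals below $x_a$ are r.e. in $t'$, uniformly in $i$ and $a$. By dovetailing rational increments, we can therefore bet a total of $x_a$ on $i_a$ for each existing entry $i_a$. By Lemma 3A it suffices to show that $\sum_a x_a\le1$ and $\sum_{a\in G}x_a\ge v(G)$.

*The first inequality.* Let $A$ be finite. Take $m$ with $A-G\subseteq D_m$, and take $n$ with $A\cup D_m\subseteq I_n$. Let $a_1,\dots,a_k$ be the members of $D_m$ in order of appearance. Then $x_{a_j}=\psi_{a_j}(\{a_1,\dots,a_{j-1}\})$, so
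$$\sum_{a\in D_m}x_a\le\sum_{j\le k}\mathrm{sh}_{a_j}(I_n-\{a_1,\dots,a_{j-1}\})=P(I_n)-P(I_n-D_m).$$
By Lemma 2A,
$$\sum_{a\in A\cap G}\psi_a(D_m)\le v(I_n-D_m)\le P(I_n-D_m).$$
Hence $\sum_{a\in A-G}x_a+\sum_{a\in A\cap G}\psi_a(D_m)\le P(I_n)\le1$. Letting $m\to\infty$ gives $\sum_{a\in A}x_a\le1$.

*The second inequality.* Fix $n$, and take $m$ with $D_m\cap I_n=I_n-G$. For $n'\ge n$ put $F=I_{n'}-D_m$, so that $F\cap I_n=G\cap I_n$. By Lemma 2A(i) and (iii),
$$\sum_{a\in G\cap I_n}\mathrm{sh}_a(F)=v(F)-\sum_{a\in F-I_n}\mathrm{sh}_a(F)\ \ge\ v(G\cap I_n)-\epsilon_n .$$
Letting $n'\to\infty$ gives $\sum_{a\in G}x_a\ge v(G\cap I_n)-\epsilon_n$. Now let $n\to\infty$ and apply Lemma 3B. ∎

The converse needs no submodularity. It uses only descriptions of a single, fixed function.

PROPOSITION 3C. *If a guarantee $v$ is directly attainable on $[\cdot]_{\rm svt}$ for $n$-lists, then $P(I_n)\le1$.*

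*Proof.* Let $S$ be the normal version of a synthesizer that attains $v$ directly for $n$-lists. Suppose that $P(I_n)-n\epsilon>1$ for some rational $\epsilon>0$. Let $t$ be the text $\langle0,0\rangle,\langle1,0\rangle,\dots$, and let $L=\mathrm{rng}(t)$.

Given $i$, let $q_a$ be the probability that $S^\omega(i,\cdot)$ converges on $t$ to $i_a$. For rational $c$, we have $q_a>c$ just in case there are $u$ and a rational $c'>c$ such that, for all $u'\ge u$,
$$\Pr\big(S^\omega(i,t[k])=i_a\text{ for all }k\text{ with }u\le k\le u'\big)\ge c'.$$
So the relation $q_a>c$ is r.e. in $K$, uniformly in $i$. Using $K$, run the following process. Begin with $C=I_n$. While $C\neq\emptyset$, search for $a\in C$ with $q_a>\mathrm{sh}_a(C)-\epsilon$, and delete the first such $a$ found.

The relation "$a$ is eventually deleted on input $i$" is $\Sigma_2$. By the $\Sigma_2$-completeness of finiteness (Rogers, 1967), there is a total recursive $e$ such that $W_{e(i,a)}$ is finite if $a$ is deleted and equals $L$ otherwise. By padding, assume that $e(i,1)<\dots<e(i,n)$. The recursion theorem supplies $i$ with $W_i=\{e(i,1),\dots,e(i,n)\}$.

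Consider the process for this $i$. If all positions were deleted, telescoping would give $1\ge\sum_a q_a>P(I_n)-n\epsilon>1$. So the process stalls at some nonempty $C$. Then $[i]_{\rm svt}=\{L\}$ and $G(i,L)=C$. By directness, each successful run of the original synthesizer converges to some $i_a$ with $a\in C$. Its probability of success on $t$ is therefore at most
$$\sum_{a\in C}q_a\le\sum_{a\in C}(\mathrm{sh}_a(C)-\epsilon)<v(C),$$
a contradiction. ∎

*Proof of Proposition 3A.* Since $[i]_{\rm svt}\subseteq[i]$, part (i) follows from Propositions 3B and 3C. For sufficiency in (ii), apply Proposition 3B to the submodular guarantee $G\mapsto v(G\cap I_n)$, whose potential is $P(I_n)$. Necessity in (ii) is Proposition 3C. ∎

## 4. Arbitrary Conjectures

The preceding lower bound fails against a machine that may conjecture an unlisted index, since such a machine can simply name $L$. On $[\cdot]$, the potential nevertheless remains the right measure, up to a factor smaller than $1.39$.

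PROPOSITION 4A. *If a guarantee $v$ is attainable on $[\cdot]$ for $n$-lists, then $P(I_n)\le2\ln2$. Hence every guarantee attainable on $[\cdot]$ has $P(v)\le 2\ln 2$.*

The proof repeatedly splits the list in two, in the manner of the diagonalizations for probabilistic learners surveyed by Ambainis (2001). We first give a probabilistic form of the locking lemma of Blum and Blum (1975).

Fix a normal $S$ and a number $i$. For $\sigma\preceq\tau$, let $Z(\sigma,\tau)$ be the event that $S^\omega(i,\rho)$ has the same value for all $\rho$ with $\sigma\preceq\rho\preceq\tau$. Call $(\sigma,\tau)$ an *$\epsilon$-lock for $L$* if $\mathrm{rng}(\tau)\subseteq L$ and
$$\Pr\big(Z(\sigma,\tau)-Z(\sigma,\tau')\big)\le\epsilon\quad\text{for all }\tau'\succeq\tau\text{ with }\mathrm{rng}(\tau')\subseteq L.$$
For rational $\epsilon$ and cofinite $L$ given by its complement, $K$ decides this property.

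LEMMA 4A. *Suppose that $L\ne\emptyset$ and that $S^\omega(i,\cdot)$ identifies each text for $L$ with probability at least $p$. Let $Y$ contain all indices for $L$, let $\mathrm{rng}(\rho)\subseteq L$, and let $\epsilon>0$. Then there is an $\epsilon$-lock $(\sigma,\tau)$ for $L$ with $\rho\preceq\sigma$ such that*
$$\Pr\big(\omega\in Z(\sigma,\tau)\text{ and }S^\omega(i,\tau)\in Y\big)>p-\epsilon .$$

*Proof.* Let $\tau_{-1}=\rho$. Obtain $\sigma_k$ by appending to $\tau_{k-1}$ the $k$th term of a fixed text for $L$. Among the extensions of $\sigma_k$ with range in $L$, choose $\tau_k$ so that $\Pr Z(\sigma_k,\tau_k)$ is within $\epsilon$ of the infimum. Then $(\sigma_k,\tau_k)$ is an $\epsilon$-lock.

The union of the $\tau_k$ is a text for $L$. Every $\omega$ that succeeds on it belongs to the displayed event for $(\sigma_k,\tau_k)$ for all large $k$. Fatou's lemma completes the proof. ∎

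The next lemma is the usual device for turning a computation from $K$ into an r.e. construction.

LEMMA 4B. *For each partial $K$-recursive $g$ there is a partial $K$-recursive $m$, with the same domain, such that $m(y)>g(y)$ and the set of triples $(y,g(y),m(y))$ is co-r.e. In particular, the graph of $m$ is co-r.e.*

*Proof.* Call $s$ *adequate* for a halting oracle computation if $s$ exceeds its length and its output, and $K_s$ contains all queries answered positively. Let $m(y)$ be the least number adequate for the computation of $g(y)$. Then $(y,w,s)$ is one of the triples just in case:

(a) the computation on $y$ with oracle $K_s$ halts in fewer than $s$ steps with output $w$;

(b) $s$ is the least number adequate for that computation; and

(c) none of its negatively answered queries belongs to $K$.

Conditions (a) and (b) are decidable, and (c) is co-r.e. The last claim follows by quantifying over $w<s$. ∎

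*Proof of Proposition 4A.* Let normal $S$ meet $v$ at all $n$-lists. Fix $d\ge1$ and binary strings $\beta_1,\dots,\beta_n$ of length $d$. For binary $\alpha$ of length less than $d$, put $G_\alpha=\{r\mid\alpha\preceq\beta_r\}$. We show that
$$\sum_{|\alpha|<d}2^{-|\alpha|-1}\,v(G_\alpha)\le1. \tag{3}$$

*Construction.* Fix a rational $\epsilon>0$. Given $i$, we use $K$ to define cofinite languages $L_\alpha$, locks $(\sigma_\alpha,\tau_\alpha)$, and *markers* $x_\alpha$, by recursion on $\alpha$. For the empty string, $L_\alpha=N$.

Suppose that the markers of all proper prefixes of $\alpha$ are defined. Say that $z$ *fits* $\alpha$ if $W_z$ and $L_\alpha$ agree on these markers. Search for an $\epsilon$-lock $(\sigma_\alpha,\tau_\alpha)$ for $L_\alpha$ such that $\sigma_\alpha$ extends $\tau_\gamma$ for every proper prefix $\gamma$ of $\alpha$, and such that the event
$$A_\alpha=\{\omega\in Z(\sigma_\alpha,\tau_\alpha)\mid S^\omega(i,\tau_\alpha)\text{ fits }\alpha\}$$
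has probability greater than $v(G_\alpha)-\epsilon$. These conditions are decidable from $K$.

If the search succeeds, choose $x_\alpha$ larger than all numbers in $\tau_\alpha$ and all markers of proper prefixes of $\alpha$. By Lemma 4B this can be done so that "$x_\alpha$ is defined and equals $x$" is co-r.e. in $(i,x)$. Put $L_{\alpha0}=L_\alpha-\{x_\alpha\}$ and $L_{\alpha1}=L_\alpha$.

The sets
$$N-\{x_\alpha\mid x_\alpha\text{ is defined and }\alpha0\preceq\beta_r\},\qquad r\in I_n,$$
are r.e., uniformly in $i$. By padding and the recursion theorem, fix $i$ whose list consists of indices for these $n$ sets, in this order.

*Every search succeeds.* Otherwise let $\alpha$ be a shortest string whose search fails. Then $W_{i_r}=L_\alpha$ for all $r\in G_\alpha$. So $S$ identifies each text for $L_\alpha$ with probability at least $v(G_\alpha)$; this is trivial if $G_\alpha=\emptyset$. Every index for $L_\alpha$ fits $\alpha$. By Lemma 4A the search succeeds after all.

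*Counting.* An index fits at most one string of each length. Indeed, the languages of two distinct strings of equal length disagree on the marker of their longest common prefix.

Let $B$ be the union of the events $Z(\sigma_\alpha,\tau_\alpha)-Z(\sigma_\alpha,\tau_\gamma)$ over all $\alpha\preceq\gamma$. Since $\mathrm{rng}(\tau_\gamma)\subseteq L_\gamma\subseteq L_\alpha$, we have $\Pr B\le4^d\epsilon$. Define
$$w(\omega)=\sum\{2^{-|\alpha|-1}\mid\omega\in A_\alpha\}.$$
Always $w(\omega)\le d/2$. Suppose that $\omega\notin B$, and let $\alpha$ be minimal under $\preceq$ with $\omega\in A_\alpha$. Then $S^\omega(i,\tau_\gamma)=S^\omega(i,\tau_\alpha)$ for all $\gamma\succeq\alpha$. So at most one extension of $\alpha$ of each length contributes to $w(\omega)$, and together they contribute at most $2^{-|\alpha|}$. The minimal strings are pairwise incomparable, so Kraft's inequality gives $w(\omega)\le1$. Taking expectations,
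$$\sum_{|\alpha|<d}2^{-|\alpha|-1}(v(G_\alpha)-\epsilon)\le 1+4^d\epsilon d/2 .$$
Since $\epsilon$ was arbitrary, (3) follows.

Now choose the $\beta_r$ independently and uniformly at random, and write $V=V_{I_n}$. The expectation of $v(G_\alpha)$ is $V(2^{-|\alpha|})$. Averaging (3) and letting $d\to\infty$ gives $\sum_{j\ge0}V(2^{-j})\le2$. As $V$ is nondecreasing,
$$P(I_n)=\sum_{j\ge0}\int_{2^{-j-1}}^{2^{-j}}\frac{V(x)}{x}\,dx\le\ln2\sum_{j\ge0}V(2^{-j})\le2\ln2.\qquad∎$$

For $n=2^k$, choose the $\beta_r$ to have distinct prefixes of length $k$. Letting $d\to\infty$ in (3) then bounds a constant guarantee by $1/(1+k/2)$. Thus for pairs the value $1/H_2=2/3$ is optimal even without directness. This is the quantitative form of OSW88, Proposition 3A. (Compare the threshold $2/3$ of Jain and Sharma, 1996.)

One might suspect that directness never costs anything on $[\cdot]$. The next result shows otherwise, since $1/H_4=12/25<14/29$.

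PROPOSITION 4B. *The constant guarantee $14/29$ is attainable on $[\cdot]$ for 4-lists.*

*Proof.* For $x\le s$ let $\pi_s(x)=\{r\in I_4\mid x\in W_{i_r,s}\}$, and let $\pi(x)=\lim_s\pi_s(x)$. The *stamp* of $x$ at stage $s$ is $(u,x)$, where $u$ is the least number with $u\ge x$ and $\pi_u(x)=\pi_s(x)$. Numbers with lexicographically smaller stamps are called *older*. Stamps stabilize, and $K$ can list $N$ in order of final stamps.

From the four entries compute an index $z$ for the following set. It receives $x$ if at some stage $s\ge x$ either

(a) $|\pi_s(x)|\ge3$, or

(b) $\pi_s(x)$ is a pair, and no $y$ older than $x$ at stage $s$ has exactly one member of this pair in $\pi_s(y)$.

We describe a betting rule, with stakes in units of $1/29$. Begin with $C=I_4$, a stake of 3 on each entry, and a stake of 2 on $z$. Run through $N$ in order of final stamps. At $x$, remove from $C$ all $r$ such that $W_{i_r}$ and $\mathrm{rng}(t)$ disagree on $x$. When $C$ shrinks to a nonempty set, raise the stake on each entry remaining in $C$:

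— to 4, if $C$ is now a triple;

— to 6, if $C$ is now a pair and was previously a triple;

— to 7, if $C$ is now a pair and was previously $I_4$;

— to 14, if $C$ is now a singleton.

The maximal sequences of nonzero sizes of $C$ are $(4,3,2,1)$, $(4,2,1)$, $(4,3,1)$, and $(4,1)$. They cost 29, 29, 27, and 25 units, respectively. So the rule stays within its budget.

Let $t$ be a text for $L\in[i]$. Then $C$ ends at $G=G(i,L)$. The entries in $G$ carry 14 units, unless $|G|\ge3$ or $G$ is a pair reached through a triple. In these cases they carry 12 units, so by Lemma 3A it suffices to show that $W_z=L$ in these cases.

Let $x\in L$, so that $G\subseteq\pi(x)$. If $|\pi(x)|\ge3$, then (a) applies. Otherwise $\pi(x)=G$ is a pair. Let $(u,x)$ be the final stamp of $x$. At late stages every $y$ older than $x$ satisfies $y\le u$ and $\pi_s(y)=\pi(y)$. This set contains both members of $G$ or neither, so (b) applies.

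Conversely, suppose that $x\in W_z-L$. Then $\pi(x)$ has at least two members and is disjoint from $G$. So $G$ is a pair, and $x$ entered by (b) at a stage $s$ with $\pi_s(x)=\pi(x)=I_4-G$. Let $y$ be the number that shrank $C$ from $I_4$ to a triple. Then $\pi(y)$ contains exactly one member of $I_4-G$. Moreover, $y$ precedes $x$ in the order of final stamps, because $x$ would have shrunk $C$ to $G$. The stamp of $x$ at stage $s$ is final, and hence so is that of $y$. Thus $y$ violates (b) at stage $s$, a contradiction. ∎

## 5. Comparing Description Functions

OSW88, Section 11, proposes classifying description functions by how well they communicate with synthesizers. Profiles provide a numerical scale for this purpose. Recall that $v_p$ promises success with probability $p(r)$ on the $r$th listed language.

PROPOSITION 5A. *Let $p$ be a profile.*

(i) *$v_p$ is attainable on $[\cdot]_{\rm svt}$ if and only if $\lim_r p(r)=0$.*

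(ii) *$v_p$ is directly attainable on $[\cdot]$, or on $[\cdot]_{\rm svt}$, if and only if $\sum_r p(r)/r\le1$. It is attainable on $[\cdot]$ only if $\sum_rp(r)/r\le2\ln2$.*

(iii) *$v_p$ is attainable on $[\cdot]_c$ if and only if $\sum_r p(r)\le1$.*

Part (iii) says that, for profiles on co-r.e. lists, nothing improves on choosing an entry at random without looking at the text. (Compare OSW88, Proposition 11A.)

*Proof.* (i) Suppose that $p$ tends to 0. We use the amalgamation of OSW88, Proposition 4E. Say that $j$ *conflicts* with $t$ if there are $\langle x,y\rangle\in W_j$ and $\langle x,y'\rangle\in\mathrm{rng}(t)$ with $y\ne y'$. This is decidable from $t'$. For each $n$, bet $p(n)-p(n+1)$, if positive, on an index for the union of the $W_{i_r}$ such that $r\le n$ and $i_r$ does not conflict with $t$. If $\mathrm{rng}(t)=W_{i_r}\in\mathrm{RE_{svt}}$, all bets with $n\ge r$ are right, and they add up to $p(r)$. Apply Lemma 3A.

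Conversely, suppose that $v_p$ is attainable and $\lim p>0$. Taking $W_i=N$ yields a machine that identifies every total recursive function with a fixed positive probability. By Pitt (1989), a class of functions identified with probability greater than $1/(k+1)$ is a union of $k$ identifiable classes. By Smith (1982), the class of all total recursive functions is not a finite union of identifiable classes.

(ii) This follows from (2) and Propositions 3A and 4A.

(iii) If $\sum_r p(r)\le1$, choose $r$ with probability $p(r)$, and at stage $s$ conjecture the $r$th number outside $W_{i,s}$. These conjectures converge to $i_r$ if it exists.

Conversely, let normal $S$ meet $v_p$ on $[\cdot]_c$ at every $i$. Fix $n$ and a rational $\epsilon>0$. Given $i$, we use $K$ to define cofinite languages $N=L_1\supseteq L_2\supseteq\cdots$ and finite sets $Y_r$ in steps $r=1,\dots,n$.

*Step $r$.* Search for an $\epsilon$-lock $(\sigma_r,\tau_r)$ for $L_r$, with $\sigma_r\succeq\tau_{r-1}$ if $r>1$, such that
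$$A_r=\{\omega\in Z(\sigma_r,\tau_r)\mid S^\omega(i,\tau_r)\notin Y_1\cup\dots\cup Y_{r-1}\}$$
has probability greater than $p(r)-\epsilon$. Let $Y_r$ be the finite set of values $S^\omega(i,\tau_r)$, as $\omega$ varies. For each $z\in Y_r$ choose a number that is outside $\mathrm{rng}(\tau_r)$ and has not been chosen before, and delete it from $L_r$ just in case it belongs to $W_z$. The result is $L_{r+1}$. Thus no member of $Y_r$ is an index for any later language.

We next arrange a co-r.e. list of those $L_r$, $r\le n$, that become defined. Let $\mathrm{pad}(w,s)\ge\max(w,s)$ be a one–one recursive padding function with $W_{\mathrm{pad}(w,s)}=W_w$. For each such $r$ in turn, use $K$ to choose an index $g_r(i)$ for $L_r$, larger than $e_{r-1}$ if $r>1$. Obtain $m_r$ from $g_r$ by Lemma 4B, and put $e_r=\mathrm{pad}(g_r(i),m_r(i))$. The $e_r$ increase, and the set of those that are defined is co-r.e., uniformly in $i$. By the recursion theorem, fix $i$ for which this set is the complement of $W_i$.

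If step $r$ is reached, then $L_r$ is the $r$th listed language, so $S$ identifies each of its texts with probability at least $p(r)$. By Lemma 4A the search succeeds. Hence all $n$ steps are completed.

For $r<r'$, a run in $A_r\cap A_{r'}$ changes its conjecture between $\tau_r$ and $\tau_{r'}$. So $\Pr(A_r\cap A_{r'})\le\epsilon$, and therefore
$$\sum_{r\le n}(p(r)-\epsilon)\le\sum_{r\le n}\Pr A_r\le1+n^2\epsilon .$$
Since $\epsilon$ and $n$ were arbitrary, $\sum_rp(r)\le1$. ∎

## 6. Concluding Remarks

Two matters are left unsettled. The first is the exact law for arbitrary conjectures on $[\cdot]$. For $n$-lists, the supremum of the attainable constant guarantees lies between $1/H_n$ and $(2\ln2)/H_n$. It equals $2/3$ for $n=2$ and lies between $14/29$ and $1/2$ for $n=4$. We have not determined its leading constant as $n\to\infty$.

The second concerns guarantees that are not submodular. For these, $P(v)\le1$ remains necessary for direct attainment, but it is not sufficient. On 3-lists, let $v(G)$ be 1 if $|G|\ge2$ and 0 otherwise. Its potential is $5/6$. Run the construction of Proposition 3C with at most one deletion, namely of a position $a$ with $q_a>1/4$. Whether or not such a position is found, at least two right entries remain, and together they are reached with probability at most $3/4$. So $v$ is not directly attainable. It would be interesting to find a quantity that plays the role of the potential for all guarantees.
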